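# MAT Learners for Approximately Recognizable Series – Errors Linear in the Size of the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from a minimal adequate teacher when the target is only close to a series computed by a deterministic weighted automaton. The two may differ by $\varepsilon$ per input symbol, in any bi-invariant metric on the weights, and the teacher accepts hypotheses up to a fixed tolerance. For strings, if some $n$-state automaton achieves error $\varepsilon$, a deterministic polynomial-time learner finds one with at most $n$ states and error $55n^3\varepsilon$ per symbol. No learner with polynomially many queries and polynomial-size deterministic hypotheses achieves a factor $n^{1/2-\gamma}$, for any $\gamma>0$. For trees over commutative weights, we obtain a factor independent of the size of the trees. It is polynomial if the target deviates by at most $\varepsilon$ per distinct subtree, but may be exponential otherwise.

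## 1 Introduction

In Angluin's model of a *minimal adequate teacher* (MAT) [1], a learner asks for values of an unknown function and submits hypotheses, which are either accepted or refuted by a counterexample. Learners of this kind exist for tree automata [15, 5], subsequential transducers [18], and deterministic weighted string and tree automata over semifields [7, 11, 14]. Drewes, Högberg, and Maletti [6] isolated the common core of the learners for deterministic weighted tree automata (dwta) as an abstract data type. They also pointed out that, in applications, the teacher has to be simulated, possibly only approximately.

The correctness proofs of these learners require the target $\psi$ to be computed exactly by a small automaton. A statistical model that plays the teacher will rarely be of this kind. At best, it is close to a small automaton, with a discrepancy that grows with the input. We therefore consider the distance

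$$\operatorname{dist}(\psi,A)=\sup_t \frac{d(\psi(t),A(t))}{|t|},$$

where $d$ is a metric on the weights. For probabilities, this is the worst-case error in log-likelihood per symbol. We ask whether a learner can compete with the best $n$-state automaton on an *arbitrary* target.

Contradiction backtracking, as used in [6], does not suffice. It locates the error of a hypothesis by changing one transition of a counterexample at a time. If the counterexample is long, the effect of one transition can be much smaller than the permitted discrepancy. Repeatedly halving the counterexample avoids this difficulty, but loses accuracy at every level and leads to an error of order $|t|\log|t|$.

Our results are the following. The teacher accepts a hypothesis $H$ if $\operatorname{dist}(\psi,H)\le\Delta$, for a fixed tolerance $\Delta$, and may otherwise return any counterexample. Operations on weights are counted at unit cost.

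- **Strings (Theorem 9).** If some $n$-state automaton is within distance $\varepsilon$ of $\psi$ and $\Delta\ge55n^3\varepsilon$, then a deterministic polynomial-time learner obtains an accepted hypothesis with at most $n$ states. The weights may come from any group with a bi-invariant metric, commutative or not. The factor depends neither on the alphabet, nor on the weights, nor on the counterexamples.
- **Exact identification (Corollary 10).** For strings, if distinct weights are at distance at least 1, an inverse-polynomial error rate and tolerance allow the automaton to be recovered exactly. This applies to transducers whose outputs suffer adversarial edit errors.
- **Trees (Theorem 11).** For commutative weights, the same learning scheme achieves a factor that is polynomial in the size of the automaton and the alphabet, times a parameter $\kappa$. If $\psi$ deviates by at most $\varepsilon$ per distinct subtree, then $\kappa=2n$. If it deviates by $\varepsilon$ per node, then $\kappa$ may be exponential in $n$.
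- **Lower bound (Theorem 12).** Already for strings, a factor $n^{1/2-\gamma}$ requires superpolynomially many queries or dwta hypotheses of superpolynomial size. This holds for randomized learners and needs no complexity assumption.

Thus, for strings, the best achievable factor is $n^{\Theta(1)}$. For trees with errors proportional to the number of nodes, we have not been able to decide whether the dependence on $\kappa$ is necessary.

The closest earlier learner is that of Weiss, Goldberg, and Yahav [19], which compares conditional probabilities up to a tolerance. Its guarantees concern progress and consistency with the observation table. Okudono et al. [13] extract weighted automata from neural networks using approximate equivalence queries. Lacroce, Panangaden, and Rabusseau [10] obtain asymptotically optimal spectral approximations over one-letter alphabets. Michaliszyn and Otop [12] study approximate learning of limit-average automata under the uniform distribution. We are not aware of a published MAT learner with a worst-case per-symbol guarantee relative to the best automaton of a given size.

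Our hypothesis is constructed as in [6]. Our table records only proofs that states differ, which is related to the apartness of [17]. It stores no separating contexts, a possibility raised in [6, Section 3]. The main new ingredient is Lemma 8, which removes the logarithmic loss for strings. Its proof is an induction on the number of concurrent runs, loosely in the spirit of factorization forests [16]. The lower bound uses the approximate-fingerprint method of [2]. A square-root loss is also known for approximately modular set functions [4].

Section 2 fixes the notation and the learning model. Section 3 develops the table and the learner. Sections 4 and 5 analyse the learner for strings and trees, respectively, and Section 6 proves the lower bound.

## 2 Preliminaries

### Trees and Contexts

Let $\Sigma$ be a finite ranked alphabet in which every symbol has one rank, and let $r\ge1$ bound the ranks. We call $\Sigma$ *monadic* if all ranks are at most 1. Trees over a monadic alphabet are identified with strings, read from the leaf to the root.

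For a set $S$ of trees, $\Sigma(S)$ consists of all trees $f[s_1,\dots,s_k]$ with $f$ of rank $k$ and $s_1,\dots,s_k\in S$. A *context* $c$ is a tree with exactly one hole $\Box$, and $ct$ is obtained by putting $t$ into the hole.

We write $|t|$ for the number of nodes of $t$ and $\|t\|$ for the number of its distinct subtrees. Throughout, $\mu$ denotes one of these two size measures. They coincide on strings. Trees built by the learner are stored with shared subtrees.

### Weights and Weighted Tree Automata

Let $\mathbb S$ be a group with an absorbing zero adjoined, such as the multiplicative part of a semifield. We assume that **$\mathbb S$ is commutative or $\Sigma$ is monadic**. The group carries a metric $d$ with $d(xay,xby)=d(a,b)$. Consequently,

$$d(a^{-1},b^{-1})=d(a,b),\qquad d(ab,a'b')\le d(a,a')+d(b,b').$$

We put $d(0,0)=0$ and $d(0,a)=d(a,0)=\infty$ for $a\neq0$. Examples are the nonnegative reals with $|\log a-\log b|$, and the max-plus semifield with $|a-b|$. Multiplication, inversion, and comparing a distance with a threshold are counted as single steps.

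A *tree series* $\psi$ maps trees to $\mathbb S$. Its *support* consists of the trees with nonzero value. A tree is *live* if it is a subtree of a tree in the support.

A *dwta* $A$ has a finite set of states, final weights $\lambda(q)\in\mathbb S$, and a partial transition function that maps $f[q_1,\dots,q_k]$ to a state and a nonzero weight $a$. Evaluating a tree bottom-up yields, if defined, a state $q(t)$ and a weight $\omega(t)$, where

$$\omega(f[t_1,\dots,t_k])=\omega(t_1)\cdots\omega(t_k)\,a.$$

We set $A(t)=\omega(t)\lambda(q(t))$, and $A(t)=0$ if $q(t)$ is undefined.

For every context $c$, there is a function $A_c$ on the states with $A(ct)=\omega(t)A_c(q(t))$ whenever $q(t)$ is defined. This gives the following observation, in which "undefined" counts as a value of $q(t)$.

**Lemma 1.** *Let $c,c'$ be contexts. Whether $A(ct)=0$ depends only on $q(t)$. If $A(ct)$ and $A(c't)$ are nonzero, then $A(ct)^{-1}A(c't)$ depends only on $q(t)$.*

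### The Tolerant Teacher

The teacher knows an arbitrary series $\psi$ and has a fixed tolerance $\Delta$. It answers two kinds of queries.

**Coefficient:** Given a tree $t$, it returns $\psi(t)$.

**Equivalence:** Given a dwta $H$, it returns $\bot$ if $\operatorname{dist}(\psi,H)\le\Delta$. Otherwise, it returns an arbitrary tree $t$ with $d(\psi(t),H(t))>\Delta|t|$.

We denote by $\ell$ the largest number of nodes of a counterexample. The learner receives numbers $n,m\ge1$ and $\varepsilon>0$. A *reference automaton* is a dwta $A$ with at most $n$ states and at most $m$ transitions such that

$$d(\psi(t),A(t))\le\varepsilon\,\mu(t)\qquad\text{for all trees }t.$$

In particular, $A$ and $\psi$ have the same support. Whenever $A$, $q$, or $\omega$ occurs in Sections 3–5, we assume that a reference automaton exists and has been fixed. It is used only in the analysis.

## 3 An observation table without contexts

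**Definition 2.** A *table* $(S,T,\rho)$ consists of a list $S=(s_1,\dots,s_j)$ of distinct trees, a set $T$ with $S\subseteq T\subseteq\Sigma(S)$, and a map $\rho\colon T\to S$ that fixes $S$. We write $\tau\rho$ for $\rho(\tau)$. A table is *sound* if

1. every $\tau\in T$ is live, and
2. $\tau\rho=s_i$ implies $q(\tau)\notin\{q(s_1),\dots,q(s_{i-1})\}$.

The set $S$ is closed under taking subtrees. Hence its elements have height less than $|S|$. A table is changed by two *updates*.

- $\mathrm{Add}(\tau)$, for $\tau\in\Sigma(S)\setminus T$, inserts $\tau$ into $T$ and sets $\tau\rho=s_1$. If $S$ is empty, $\tau$ itself becomes $s_1$.
- $\mathrm{Advance}(\tau)$, for $\tau\in T\setminus S$, changes $\tau\rho$ from $s_i$ to $s_{i+1}$. If $s_i$ is the last element of $S$, then $\tau$ is first appended to $S$.

The first update preserves soundness if $\tau$ is live, and the second if $q(\tau)\ne q(\tau\rho)$.

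In a sound table, $q$ is injective on $S$, so distinct elements of $T$ use distinct transitions of $A$. Thus $|S|\le n$ and $|T|\le m$. As long as these two bounds hold, at most $mn$ updates have taken place since the table was empty.

The *skeleton* $B$ of a table is the unweighted deterministic tree automaton with state set $S$, transitions $\tau\mapsto\tau\rho$, and final states $\{s\in S\mid\psi(s)\ne0\}$. We write $B(t)$ for the state it reaches on $t$. By induction, $B(s)=s$ for $s\in S$.

All updates are made by Algorithm 1. It reduces a tree to its skeleton state and watches the effect in two contexts.

---

**Algorithm 1** Procedure $\mathrm{Probe}(u,c,c')$

1. While $u\notin S$, do the following.
2. Choose an occurrence in $u$ of a subtree $\tau\in\Sigma(S)\setminus S$.
3. If $\tau\notin T$, call $\mathrm{Add}(\tau)$ provided that $\psi(cu)\ne0$, and return in either case.
4. Let $u'$ result from $u$ by replacing this occurrence with $\tau\rho$.
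5. If, for some $e\in\{c,c'\}$, exactly one of $\psi(eu)$ and $\psi(eu')$ is zero, call $\mathrm{Advance}(\tau)$ and return.
6. If all four coefficients are nonzero and
$$d\bigl(\psi(cu)^{-1}\psi(c'u),\ \psi(cu')^{-1}\psi(c'u')\bigr)>\varepsilon\bigl(\mu(cu)+\mu(c'u)+\mu(cu')+\mu(c'u')\bigr),$$
call $\mathrm{Advance}(\tau)$ and return.
7. Set $u\leftarrow u'$ and continue the loop.

---

Each iteration decreases the number of nodes whose subtree is not in $S$, and it preserves $B(u)$. The successive values of $u$ form the *reduction sequence*. A probe is *silent* if it makes no update.

**Lemma 3.** *Probes preserve soundness. If $\mathrm{Probe}(t,c,c')$ is silent, then the following hold.*

1. *If $\psi(ct)\ne0$, then $B(t)$ is defined.*
2. *If $B(t)=b$ and $e\in\{c,c'\}$, then $\psi(et)=0$ if and only if $\psi(eb)=0$.*
3. *Suppose that $B(t)=b$ and that $\psi(ct)$ and $\psi(c't)$ are nonzero. Put $\theta(u)=A(cu)^{-1}A(c'u)$. If $\mu(cu),\mu(c'u)\le z$ throughout the reduction sequence, then $d(\theta(t),\theta(b))\le8n\varepsilon z$.*

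*Proof.* A tree added in line 3 is live. If $q(\tau)=q(\tau\rho)$, then $q(u)=q(u')$. By Lemma 1 and the choice of $A$, neither line 5 nor line 6 can then cause an update. Hence soundness is preserved.

In a silent probe, whether $\psi(eu)$ is zero does not change along the sequence. The sequence ends in $B(t)$ if that state is defined, and stops in line 3 otherwise. This proves the first two statements, even without a reference automaton.

For the third, consecutive values of $\psi(cu)^{-1}\psi(c'u)$ are at distance at most $4\varepsilon z$. Each is within $2\varepsilon z$ of $\theta(u)$. Consecutive values of $\theta$ are therefore at distance at most $8\varepsilon z$. By Lemma 1, $\theta$ takes at most $n$ values. After deleting the parts between repeated values, fewer than $n$ steps lead from $\theta(t)$ to $\theta(b)$. ∎

A state $b$ of $B$ is *useful* if $B(cb)$ is final for some context $c$. For each useful $b$, choose such a context $c_b$ whose hole has depth less than $n$ and whose subtrees off the path to the hole belong to $S$. Such a context is found by a shortest-path search in $B$. For final $b$, take $c_b=\Box$.

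**Definition 4** (cf. [6, Definition 4])**.** Suppose that $\psi(c_b\tau)\neq0$ for all $\tau\in T$ for which $b=\tau\rho$ is useful. The *hypothesis* $H$ is the restriction of $B$ to its useful states. The transition $\tau\mapsto b$ has weight

$$\psi(c_b\tau)\,\psi(c_bb)^{-1},$$

and the state $b$ has final weight $\psi(b)$.

The support of $H$ is the language accepted by $B$. To compare $H$ with $A$, we put

$$F(t)=A(c_bt)\,A(c_bb)^{-1}\qquad\text{whenever } b=B(t)\text{ is useful}.$$

If $B(t)$ is defined and $v$ is a node of $t$, let $\tau_v\in T$ be the transition that $B$ uses at $v$. Products over nodes are taken bottom-up.

**Lemma 5.** *Let $\kappa\geq 1$ bound $\mu(c_b\tau)$ for all transitions in Definition 4. For every $t$ in the supports of both $H$ and $\psi$,*

$$d(H(t),\psi(t))\le(1+3\kappa)\,\varepsilon|t|+d\Bigl(F(t),\prod_vF(\tau_v)\Bigr).$$

*Proof.* The state $b=B(t)$ is final, so $A(t)=F(t)A(b)$. The weight of $\tau_v$ in $H$ is within $2\kappa\varepsilon$ of $F(\tau_v)$. Moreover, $d(\psi(b),A(b))\le\kappa\varepsilon$ and $d(\psi(t),A(t))\le\varepsilon|t|$. Adding these errors proves the claim. ∎

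Thus, the learner has to make $F$ approximately multiplicative. Let $e$ be a context and $t$ a tree such that $b=B(t)$ and $b'=B(et)$ are useful. The procedure $\mathrm{Check}(e,t)$ runs

$$\mathrm{Probe}(c_bt,\Box,\Box),\qquad \mathrm{Probe}(c_{b'}et,\Box,\Box),\qquad \mathrm{Probe}(t,c_b,c_{b'}e).$$

**Lemma 6.** *Suppose that $H$ is defined and that the three probes of $\mathrm{Check}(e,t)$ are silent. Then $F(t)$, $F(et)$, and $F(eb)$ are nonzero, and*

$$F(t)^{-1}F(et)=A(c_bb)\;A(c_bt)^{-1}A(c_{b'}et)\;A(c_{b'}b')^{-1}.\tag{1}$$

*If $\mu(c_bu),\mu(c_{b'}eu)\le z$ throughout the reduction sequence of $t$, then*

$$d\bigl(F(et),\,F(t)F(eb)\bigr)\le8n\varepsilon z.$$

*Proof.* The skeleton accepts $c_bt$ and $c_{b'}et$. By Lemma 3(2), the first two probes show that both trees are in the support of $\psi$, and the third shows the same for $c_{b'}eb$. Equation (1) follows from the definition of $F$. It also holds with $b$ in place of $t$, where its left-hand side is $F(eb)$. Now apply Lemma 3(3) and the bi-invariance of $d$. ∎

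The learner is shown in Algorithm 2. Its procedure $\mathrm{Inspect}$ is specified in the next two sections.

---

**Algorithm 2** Learn an approximation of $\psi$

Start with the empty table and repeat the following steps. As soon as a probe updates the table, return to step 1, unless $|S|>n$ or $|T|>m$, in which case fail.

1. Construct $B$ and the contexts $c_b$.
2. Run $\mathrm{Probe}(c_{\tau\rho}\tau,\Box,\Box)$ for every $\tau\in T$ such that $\tau\rho$ is useful.
3. Submit $H$ to the teacher. If it is accepted, return it. Otherwise, let $t$ be the counterexample.
4. Run $\mathrm{Probe}(t,\Box,\Box)$.
5. Run $\mathrm{Inspect}(t)$.
6. Fail.

---

**Lemma 7.** *Algorithm 2 makes at most $mn+1$ iterations. In step 3, $H$ is defined and has at most $n$ states. In step 5, $t$ belongs to the supports of both $H$ and $\psi$. If a reference automaton exists, failure can occur only in step 5 or 6.*

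*Proof.* Every iteration but the last ends with an update that respects the bounds on $S$ and $T$. If step 2 is silent, Lemma 3(2) yields the assumption of Definition 4. If step 4 is silent, Lemma 3 shows that $\psi(t)\ne0$ exactly if $B$ accepts $t$, that is, exactly if $H(t)\ne0$. As $t$ is a counterexample, the two values are not both zero. Finally, a sound table never exceeds the bounds on $S$ and $T$. ∎

## 4 Strings

In this section, $\Sigma$ is monadic, and we take $m=n|\Sigma|$.

Lemma 6 will show that cutting a substring in two causes an error proportional to its length. This property alone does not give a linear bound on the total error. In $(\mathbb R,+)$, the function $G(i,k)=(k-i)\ln(k-i)$ satisfies

$$|G(i,k)-G(i,j)-G(j,k)|\le k-i,$$

and it vanishes on intervals of length 1, yet $G(0,L)=L\ln L$. This is the phenomenon behind the quasi-linear maps of Kalton and Peck [9]. The next lemma shows that it cannot occur if $G$ comes from finitely many states.

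Think of $q_i(k)$ as the state at time $k$ of a run started at time $i$, and of $G(i,k)$ as the weight that this run has accumulated.

**Lemma 8.** *For $0\le i\le k\le L$, let $q_i(k)$ belong to a set of at most $n$ elements, and let $G(i,k)$ be a nonzero weight, with $G(i,i)=1$. Put $G_i(j,k)=G(i,j)^{-1}G(i,k)$. Let $D_0,D_1\ge0$, and assume the following for all $i,i'\le j\le k$.*

(a) *If $q_i(j)=q_{i'}(j)$, then $q_i(k)=q_{i'}(k)$ and $G_i(j,k)=G_{i'}(j,k)$.*

(b) *$d(G_i(j,k),G(j,k))\le D_0+D_1(k-i)$.*

*Then*

$$d\bigl(G(0,L),\ G(0,1)G(1,2)\cdots G(L-1,L)\bigr)\le\bigl(2D_0+n(n+1)D_1\bigr)L.$$

*Proof.* For $x\le y$, let $E(x,y)$ be the distance between $G(x,y)$ and $G(x,x+1)\cdots G(y-1,y)$. Say that $[x,y]$ has *width at most $h$* if, for every $k$ with $x\le k<y$, the set $\{q_i(k)\mid x\le i\le k\}$ has at most $h$ elements. We prove by induction on $h$ that such an interval satisfies

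$$E(x,y)\le\bigl(2D_0+h(h+1)D_1\bigr)(y-x).\tag{2}$$

The lemma is the case $h=n$. If $h=0$, then $x=y$, and (2) holds.

Let $h\ge1$. For $x\le k<y$, let $a(k)$ be the largest $i\in[x,k]$ with $q_i(k)=q_x(k)$. By (a), the function $a$ is nondecreasing. Divide $[x,y)$ into the maximal intervals on which $a$ is constant, and call them *segments*. For a segment $[j,j')$, we write $i$ for the value of $a$ on it. Note that $i\le j$.

*First claim: $[j+1,j']$ has width at most $h-1$.* Let $j+1\le k<j'$. Every run started in $[j+1,k]$ starts later than $i=a(k)$. Hence none of these runs is in state $q_x(k)$ at time $k$, and they occupy at most $h-1$ states.

*Second claim: summing over all segments,*

$$\sum(j'-i)\le h(y-x).\tag{3}$$

Consider a segment with $i<j$. Then $j>x$ and $a(j-1)<i\le j-1$, so $q_i(j-1)\ne q_x(j-1)$. Thus, run $i$ meets run $x$ for the first time at time $j$.

Now fix $k\in[x,y)$ and consider all segments with $i\le k<j$. Their runs $i$ have not met run $x$ by time $k$, and they first meet it at pairwise different times. By (a), their states at time $k$ differ from each other and from $q_x(k)$. There are therefore at most $h-1$ such segments. Summing over $k$ gives $\sum(j-i)\le(h-1)(y-x)$. Since $\sum(j'-j)=y-x$, this proves (3).

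To finish the induction, observe that $G(x,y)$ is the product, over the segments in their natural order, of

$$G_x(j,j+1)\,G_x(j+1,j')=G_i(j,j+1)\,G_i(j+1,j'),$$

where the equality follows from (a). By (b), this weight is within $2D_0+2D_1(j'-i)$ of $G(j,j+1)\,G(j+1,j')$. Using the first claim and the induction hypothesis, we obtain

$$E(x,y)\le\sum\Bigl(2D_0+2D_1(j'-i)+\bigl(2D_0+(h-1)hD_1\bigr)(j'-j-1)\Bigr).$$

The terms containing $D_0$ add up to $2D_0(y-x)$. By (3), those containing $D_1$ add up to at most $\bigl(2h+(h-1)h\bigr)D_1(y-x)$. This is (2). ∎

Let us now define $\mathrm{Inspect}(t)$. Write $t=a_1\cdots a_L$, where $a_1$ is the leaf. Put $b_i=B(a_1\cdots a_i)$ for $i\ge1$, and let $b_0$ be the empty word. The string

$$t_{i,k}=b_i\,a_{i+1}\cdots a_k$$

is obtained from a prefix of $t$ by replacing its first $i$ symbols with their representative. For $k\geq1$, we have $B(t_{i,k})=b_k$, and this state is useful because $B$ accepts $t$.

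The procedure runs $\mathrm{Check}(e,t_{i,j})$ for all $0\le i<j\le k\le L$, where $e$ is the context that appends $a_{j+1}\cdots a_k$.

**Theorem 9.** *Let $\Sigma$ be monadic, let $\psi$ be an arbitrary series, and let $\Delta\ge55n^3\varepsilon$. Algorithm 2 runs in time polynomial in $n$, $|\Sigma|$, and $\ell$, and asks at most $n^2|\Sigma|+1$ equivalence queries. It either returns a dwta $H$ with at most $n$ states and $\operatorname{dist}(\psi,H)\le\Delta$, or it fails. It fails only if no dwta $A$ with at most $n$ states satisfies $\operatorname{dist}(\psi,A)\le\varepsilon$.*

*Proof.* The resource bounds follow from Lemma 7, since an inspection consists of $O(L^3)$ probes on strings of length $O(L+n)$.

Assume that a reference automaton exists and that step 6 is reached. Then all checks were silent. Put

$$q_i(k)=q(t_{i,k}),\qquad G(i,k)=F(t_{i,k})$$

for $k\ge1$. Put $G(0,0)=1$ and choose $q_0(0)$ arbitrarily. All these weights are nonzero by Lemma 6, and $G(i,i)=F(b_i)=1$ for $i\ge1$.

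Condition (a) of Lemma 8 follows from the determinism of $A$, equation (1), and Lemma 1. Condition (b) is trivial for $i=j$. For $i<j$, the reduction sequence of $t_{i,j}$ consists of strings $t_{i',j}$ with $i\le i'\le j$. Representatives have at most $n$ symbols, and the contexts $c_b$ have fewer than $n$. Hence Lemma 6 applies with $z=2n+k-i$. This gives (b) with

$$D_0=16n^2\varepsilon,\qquad D_1=8n\varepsilon.$$

We have $G(0,L)=F(t)$, and $G(k-1,k)=F(\tau_v)$ for the $k$-th node $v$. Lemma 8 therefore yields

$$d\Bigl(F(t),\prod_vF(\tau_v)\Bigr)\le(8n^3+40n^2)\,\varepsilon L.$$

By Lemma 5 with $\kappa=2n$,

$$d(H(t),\psi(t))\le(8n^3+40n^2+6n+1)\,\varepsilon L\le\Delta L.$$

This contradicts the choice of $t$ as a counterexample. The inspection itself cannot cause failure, because the table stays sound. Thus, by Lemma 7, the learner returns an accepted hypothesis. ∎

If the weights are discrete, a sufficiently good approximation must be exact.

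**Corollary 10.** *Let $\Sigma$ be monadic, and suppose that distinct weights are at distance at least 1. Let $\varepsilon=1/(120n^5)$ and $\Delta=55n^3\varepsilon$. If $\operatorname{dist}(\psi,A)\le\varepsilon$ for a dwta $A$ with at most $n$ states, then Algorithm 2 returns, in polynomial time, a dwta equivalent to $A$.*

*Proof.* The returned dwta $H$ has the same support as $A$, and $\operatorname{dist}(H,A)\le56n^3\varepsilon$. Since $56n^3\varepsilon(n^2+n)<1$, the two agree on all strings of size at most $n^2+n$.

For a live string $x$, let $\pi(x)$ be the pair of states it reaches in $H$ and $A$, and put $g(x)=\omega_H(x)^{-1}\omega_A(x)$. For every pair $\pi$ that occurs, choose a shortest string $x_\pi$ reaching it. This string has at most $n^2$ symbols.

Let $y$ be a live string that is a leaf or of the form $x_\pi a$. Choose a context $c$ with fewer than $n$ symbols such that $A(cy)\ne0$. The automata agree on $cy$ and on $cx_{\pi(y)}$. Hence both $g(y)$ and $g(x_{\pi(y)})$ equal $H_c(p)A_c(p')^{-1}$, where $\pi(y)=(p,p')$.

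Since $g(xa)$ is determined by $g(x)$, $\pi(x)$, and $a$, induction gives $g(x)=g(x_{\pi(x)})$ for all live $x$. As $H$ and $A$ agree on every $x_\pi$, they agree everywhere. ∎

For example, a subsequential transducer is a monadic dwta over the free group generated by its output alphabet. The cancellation norm defines a bi-invariant metric on this group and is computable in polynomial time [3]. On output strings, this metric is at most twice the edit distance. Corollary 10 thus recovers the transduction even if the answer to every query $t$ is corrupted by up to $|t|/(240n^5)$ adversarial edit operations. Here, the hypotheses have their outputs in the free group, and the running time also depends polynomially on the lengths of the answers.

An inverse-polynomial error rate is necessary for exact identification. Over the max-plus integers, the $n$-state series $t\mapsto\lfloor|t|/n\rfloor$ is within distance $1/n$ of a constant series.

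## 5 Trees

Now let $\mathbb S$ be commutative and $\Sigma$ arbitrary. We define $\kappa$ according to the size measure in the definition of a reference automaton.

- If $\mu=\|\cdot\|$, let $\kappa=2n$.
- If $\mu=|\cdot|$, let $\kappa$ be the largest size of a tree of height less than $2n$ in the support of $\psi$, or 1 if there is none. Thus $\kappa\le(r+1)^{2n}$.

In both cases, $\kappa$ satisfies the assumption of Lemma 5. Indeed, $c_b\tau$ is in the support, has height less than $2n$, and has at most $n$ subtrees outside $S$. The learner need not know $\kappa$. We also put

$$\Lambda=m\ln\bigl(|\Sigma|\,n^{r+1}+2\bigr)>1.$$

Then $\exp(\Lambda)$ bounds the number of deterministic partial transition tables on $n$ states with at most $m$ transitions.

A *fragment* of the counterexample $t$ is a nonempty connected set $X$ of nodes. Let $t_X$ be the subtree at the top node of $X$, with every subtree hanging below $X$ replaced by its skeleton state. Thus $t_{\{v\}}=\tau_v$. Removing an edge splits $X$ into a lower fragment $Y$ and an upper fragment $Z$. For the corresponding context $e$, we have

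$$t_X=e\,t_Y,\qquad t_Z=e\,B(t_Y).$$

Every fragment with $p\ge2$ nodes has a *balanced* split, in which both parts have at most $\bigl(1-\frac1{2r+2}\bigr)p$ nodes. To see this, take a lowest node with more than $rp/(r+1)$ descendants in $X$, counting the node itself. It has a child in $X$. Its largest child has more than $p/(2r+2)$ and at most $rp/(r+1)$ descendants in $X$, so we can cut above that child.

The procedure $\mathrm{Inspect}(t)$ distinguishes two cases.

**Case 1: $|t|\le\exp(\Lambda)$.** Starting from the set of all nodes, apply balanced splits until only singletons remain. Run $\mathrm{Check}(e,t_Y)$ for every split.

**Case 2: $|t|>\exp(\Lambda)$.** Enumerate all transition tables as above. For each of them, build a table $(S,T,\rho)$ bottom-up: put every $\tau\in\Sigma(S)$ that has a transition into $T$, append it to $S$ if it reaches a new state, and let $\tau\rho$ be the element of $S$ that reaches the same state. Submit the hypothesis of this table whenever it is defined. Return the first accepted hypothesis as the result of the learner, and fail if there is none.

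**Theorem 11.** *Let $\mathbb S$ be commutative, let $\psi$ be an arbitrary tree series, and let*

$$\Delta\ge36(r+1)\,n\,\kappa\,\Lambda\,\varepsilon.$$

*Algorithm 2 runs in time polynomial in $n$, $m$, $r$, $|\Sigma|$, and $\ell$. It either returns a dwta $H$ with at most $n$ states and $\operatorname{dist}(\psi,H)\le\Delta$, or it fails. It fails only if no dwta $A$ with at most $n$ states and at most $m$ transitions satisfies $d(\psi(t),A(t))\le\varepsilon\mu(t)$ for all $t$.*

*Proof.* Every probed tree has $O(\ell+n)$ nodes whose subtree is not in $S$. Thus each probe takes polynomial time. Case 2 is entered at most once and examines fewer than $\ell$ tables. Together with Lemma 7, this proves the time bound. Assume from now on that a reference automaton exists.

Suppose that Case 1 applies and all checks are silent. Consider a split of $X$ into $Y$ and $Z$. Every tree in the reduction sequence of $t_Y$ belongs to $S$ or is of the form $t_{Y'}$ for a fragment $Y'\subseteq Y$ with the same top node.

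For $\mu=|\cdot|$, we have $|t_{X'}|\le\sum_{v\in X'}|\tau_v|\le\kappa|X'|$ for every fragment $X'$, and a context $c_b$ adds at most $\kappa$ nodes. For $\mu=\|\cdot\|$, the trees whose sizes are bounded in Lemma 6 have at most $|X|+2n$ distinct subtrees. In either case, that lemma applies with $z=2\kappa|X|$ and gives

$$d\bigl(F(t_X),\,F(t_Y)F(t_Z)\bigr)\le16n\kappa\varepsilon|X|.$$

Each node belongs to at most $(2r+2)\ln|t|\le(2r+2)\Lambda$ fragments that are split. Adding the errors and using commutativity, we obtain

$$d\Bigl(F(t),\prod_vF(\tau_v)\Bigr)\le32(r+1)\,n\kappa\Lambda\,\varepsilon|t|.$$

By Lemma 5, $d(H(t),\psi(t))\le\Delta|t|$, a contradiction. Hence, in Case 1, some probe updates the table.

In Case 2, the enumeration includes the transition table of $A$. For the resulting table, $q(\tau)=q(\tau\rho)$ for all $\tau\in T$, and the skeleton accepts exactly the support of $\psi$. In particular, its hypothesis is defined. Moreover,

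$$F(u)=\omega(u)\,\omega(B(u))^{-1}$$

whenever $B(u)$ is useful. The product $\prod_vF(\tau_v)$ over the nodes of $u$ therefore telescopes to $F(u)$. By Lemma 5, this hypothesis is within distance $(1+3\kappa)\varepsilon\le\Delta$ of $\psi$ and is accepted. ∎

The proof uses $\kappa$ only to bound the sizes of the trees $c_b\tau$ that the learner actually constructs. If these stay small, so does the factor. In the worst case, however, the representatives of a tree automaton can be exponentially large, and their coefficients are then known only up to an exponentially large error.

## 6 A lower bound

We finally show that a polynomial loss cannot be avoided, even by a learner with unlimited computing time that may use larger automata. In this section, weights are taken from the max-plus semifield over the reals and written additively. The alphabet consists of one leaf symbol and the unary symbols $0$ and $1$.

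**Theorem 12.** *Let $2\le k\le n/12$. There is an $\varepsilon>0$ such that the following holds for the tolerance*

$$\Delta=\frac{\sqrt n}{20k^2}\,\varepsilon.$$

*Consider a randomized learner that asks at most $2^k$ queries and whose hypotheses are dwta with fewer than $2^{k-1}$ states. There are a series $\psi$ within distance $\varepsilon$ of a dwta with at most $n$ states, and a teacher for $\psi$, such that the learner has a hypothesis accepted with probability less than $1/6$. With probability greater than $5/6$, all its hypotheses are refuted by counterexamples of size at most $n$.*

*Proof.* Put $L=\lfloor n/(12k)\rfloor$, so that $12kL\le n\le24kL$. For $i\in\{1,\dots,k\}$, let $\langle i\rangle\in\{0,1\}^k$ have its only 1 in position $i$. A *block* is a string $x\langle i\rangle$ with $x\in\{0,1\}^k$, and its *value* is $x_i$. Let $W$ be the set of strings consisting of the leaf followed by $L$ blocks. They all have size $N=2kL+1\le n$.

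Let $\psi_0$ have support $W$ and map each string to the sum of the values of its blocks. Put $\varepsilon=k\sqrt{kL}/N$. Then

$$\Delta N=\frac{\sqrt{Ln/k}}{20}\le\frac{\sqrt{24}}{20}L<\frac L4.$$

*Small automata are far from $\psi_0$.* Let $H$ have fewer than $2^{k-1}$ states. We claim that some $w(H)\in W$ satisfies $d(H(w(H)),\psi_0(w(H)))\ge L/4$. This is clear if $W$ is not contained in the support of $H$, so assume that it is.

The *excess* of a prefix consisting of whole blocks is its weight in $H$ minus the sum of its block values. We construct two prefixes with $j$ blocks each that reach the same state of $H$ and whose excesses differ by at least $j/2$. For $j=0$, both consist of the leaf.

For the induction step, consider the $2^{k-1}$ strings $x\in\{0,1\}^k$ with $x_k=0$. Two of them, say $x\ne x'$, lead from the common state to the same state. Let $\alpha$ be the difference of the weights collected on the way, and choose $i$ with $x_i\ne x'_i$. The blocks $x\langle k\rangle$ and $x'\langle k\rangle$ change the excess by amounts that differ by $\alpha$. For $x\langle i\rangle$ and $x'\langle i\rangle$, the difference is $\alpha\pm1$. One of these two differences has absolute value at least $1/2$. Append the corresponding blocks to the two prefixes, in the order that widens the gap. The new prefixes again reach a common state.

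After $L$ blocks, the gap is at least $L/2$. Both strings receive the same final weight, so one of them has error at least $L/4$. This proves the claim.

*A random small automaton is close to $\psi_0$ on any given string.* Choose $J=(J_1,\dots,J_L)$ uniformly from $\{1,\dots,k\}^L$. Let $A_J$ have support $W$. If the $j$-th block is $x\langle i\rangle$, it adds $kx_i$ if $i=J_j$, and $0$ otherwise.

This automaton only needs to remember its position, the bit $x_{J_j}$, and whether the 1 in $\langle i\rangle$ has been read. Hence $4N\le12kL\le n$ states suffice.

For fixed $w\in W$, the value $A_J(w)$ is a sum of $L$ independent random variables in $[0,k]$, with expectation $\psi_0(w)$. By Hoeffding's inequality [8], such a sum deviates from its expectation by more than $y$ with probability at most $2\exp(-2y^2/(k^2L))$. Thus

$$\Pr\bigl[\,|A_J(w)-\psi_0(w)|>\varepsilon N\,\bigr]\le2\exp(-2k).$$

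Define $\psi_J(w)=\psi_0(w)$, except where the event on the left occurs, in which case $\psi_J(w)=A_J(w)$. Then $\operatorname{dist}(\psi_J,A_J)\le\varepsilon$ for every $J$.

*The teacher.* The teacher for $\psi_J$ answers a hypothesis $H$ with $w(H)$ whenever this is a counterexample, and gives any correct answer otherwise.

Fix the random choices of the learner. Run it against fictitious answers, using $\psi_0$ for coefficient queries and $w(H)$ for equivalence queries. This run does not depend on $J$, and it involves at most $2^k$ strings. The probability that $\psi_J$ differs from $\psi_0$ on one of them is at most

$$2^{k+1}\exp(-2k)<1/6.$$

If there is no such difference, the run against the teacher for $\psi_J$ is identical to the fictitious one. Every hypothesis is then refuted by a string of size $N$. Averaging over the random choices of the learner yields a fixed $J$ with the required property. ∎

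Taking $k=\lceil\log_2^2n\rceil$ shows that a factor of order $\sqrt n/\log^4n$ already requires superpolynomially many queries or superpolynomially large hypotheses. Together with Theorem 9, this places the best factor for strings between $n^{1/2-o(1)}$ and $O(n^3)$.
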